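# The Price of Bundle-Awareness: Weight Bounds for the Helmholtz Projection in Tangent Bundle and Manifold Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tangent Bundle Neural Networks (TNNs) filter a vector field with the Connection Laplacian, whereas Manifold Neural Networks (MNNs) filter its ambient coordinates. We ask how large their weights must be to extract the gradient part of a field. The cost of a network is its depth times the product of the $\ell^1$ norms of its layers. The test signals are random isotropic wave packets of width $s$, and TNN non-linearities are radial. On every closed manifold of dimension $d\ge2$, beating multiplication by $1/d$ by a fixed margin costs at least $cs^{-2}$ for a TNN and $cs^{-1}$ for an MNN, whatever the widths and filter lengths. On strictly convex hypersurfaces with $d\ge3$, and for non-degenerate packets, both exponents are attained at any fixed accuracy by networks whose size does not depend on $s$. In that setting the optimal TNN cost is the square of the optimal MNN cost, up to a factor $s^{o(1)}$.

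## 1. Introduction

Convolutional networks on images can learn filters that respond to a chosen direction. On manifolds, convolutions are often built from heat diffusion, which treats all directions alike. The difference matters for vector fields. A wave that points along its direction of oscillation is a gradient, while a wave that points across it is divergence-free. Separating the two is the Helmholtz decomposition, a basic step in the analysis of flows. We study what this separation costs a network built from diffusion.

**Related Works.** Battiloro, Wang, Riess, Di Lorenzo and Ribeiro [1] introduced TNNs and gave a convergence theorem for their discretization on cellular sheaves. In their denoising experiment on the sphere, a TNN outperformed an MNN [4] fed with ambient coordinates, and they credited this to "bundle-awareness". The convergence theory was developed in [2] and extended to Hilbert bundles in [3]. These theorems concern a given network and do not say what weights a task requires. For scalar signals, [5] studies a trade-off between convergence and frequency discrimination. The isotropy of diffusion is a known limitation, which motivates the gradient features of [6] and the first-order operators of [7]. Vector diffusion is combined with radial non-linearities in [8]. Universality for graph networks with learned flat bundles and positional encodings is proved in [9]. We know of no earlier bounds on the weights that non-linear TNNs or MNNs need for the Helmholtz decomposition.

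**Contributions.** For isotropic packets of width $s$, we prove cost lower bounds of order $s^{-2}$ for radial TNNs and $s^{-1}$ for MNNs. We also obtain a worst-case bound for the bandlimited signals of [1]. For non-degenerate packets, we then construct networks that attain both exponents on strictly convex hypersurfaces of dimension at least three.

The constructions explain the exponents. A diffusion network must work out how directions in the fiber correspond to directions on the manifold. An MNN reads this from the second fundamental form, an effect of size $s$. A TNN reads it from the Riemann tensor, an effect of size $s^2$.

We borrow three ideas. Group averaging as a measure of what symmetric models miss appears in [11]. Recovering derivatives from a Laplacian is the carré du champ calculus [12], used on data in [13]. Extracting monomials from a smooth activation by finite differences is classical [14].

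**Paper Outline.** Section 2 fixes notation. Section 3 defines the networks and their cost, and Section 4 defines the task. Section 5 states the bounds, Section 6 specializes them to spheres, and Section 7 concludes. Proofs are in the Appendix.

## 2. Preliminary Definitions

**Manifolds.** Throughout, $\mathcal M\subset\mathbb R^p$ is a smooth, closed, connected manifold of dimension $d\ge2$, with the induced metric. Its second fundamental form is $\mathrm{II}$, its Riemann tensor is $R$, and its curvature operator on bivectors is $\widehat R$. A hypersurface is *strictly convex* if $\mathrm{II}$ is definite everywhere. By the Gauss equation, $\widehat R$ is then definite too.

**Laplacians.** We write $\Delta$ for the Connection Laplacian, $\Delta_0$ for the Laplace–Beltrami operator and $\Delta_E$ for the Euclidean Laplacian. All are negative semidefinite. We use two standard facts. The first is semigroup domination [15]:
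$$|e^{t\Delta}F|\le e^{t\Delta_0}|F|\quad\text{pointwise}.\tag{1}$$
The second is the heat kernel expansion [16, Ch. 2]. For $0<t\le1$ and $\varrho=\operatorname{dist}(x,z)$ below a fixed radius, the kernel of $e^{t\Delta}$ is
$$(4\pi t)^{-d/2}e^{-\varrho^2/4t}\big(\Pi_{z\to x}+O(\varrho^2+t)\big)+O(1),\tag{2}$$
where $\Pi$ is geodesic parallel transport. In a flat convex ball, the term $O(\varrho^2+t)$ is absent. The kernel is bounded when $t\ge1$ or when $\varrho$ is bounded away from zero. The same statements hold for $\Delta_0$, with $\Pi=1$.

**Helmholtz Projection.** We denote by $P$ the orthogonal projection of $L^2(T\mathcal M)$ onto gradient fields. Its Euclidean counterpart $P_E$ is the Fourier multiplier $\pi(\xi)=\xi\xi^T/|\xi|^2$.

## 3. Filters, Networks and Their Cost

**Definition 1. (Filter)** An impulse response is a finite signed measure $\tilde h$ on $[0,\infty)$, with total variation $\|\tilde h\|_1$. It defines the filter $h(\Delta)=\int e^{t\Delta}\,d\tilde h(t)$.

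This covers the filters of [1] with integrable impulse response. It also covers finite sums $\sum_kh_ke^{t_k\Delta}$ with distinct times, for which $\|\tilde h\|_1=\sum_k|h_k|$.

**Definition 2. (TNNs and MNNs)** A TNN of depth $L$ has one input field, one output field, and layers
$$F_l^u=\sigma\Big(\sum_qh_l^{u,q}(\Delta)F_{l-1}^q\Big),\qquad l=1,\dots,L.\tag{3}$$
The non-linearity is *radial*: $\sigma(v)=\rho(|v|)v/|v|$, where $\rho$ is 1-Lipschitz and $\rho(0)=0$.

An MNN has scalar channels, uses $\Delta_0$ in place of $\Delta$, and has a 1-Lipschitz $\sigma:\mathbb R\to\mathbb R$ with $\sigma(0)=0$. Its $p$ inputs and $p$ outputs are ambient coordinates. In both architectures $\sigma$ may vary between neurons, and the last layer may be linear.

A radial $\sigma$ is 1-Lipschitz and is differential-preserving in the sense of [1]. Radial maps are exactly those that commute with $O(d)$. They are therefore the non-linearities that do not depend on the bases chosen for the tangent spaces.

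**Definition 3. (Cost)** Let $B_l=\max_u\sum_q\|\tilde h_l^{u,q}\|_1$. The cost of a network $\Psi$ is
$$\operatorname{cost}(\Psi)=L\,B_1\cdots B_L.$$

The product of the $B_l$ is the usual bound on a network's Lipschitz constant. Products of this kind also control generalization in ordinary networks [10].

## 4. Wave Packets

A *site* is a point $o\in\mathcal M$ together with an orthonormal frame, which identifies $T_o\mathcal M$ with $\mathbb R^d$. Fix a small $r_0>0$ and a smooth cutoff $\chi$ that equals one on $[0,r_0/2]$ and vanishes on $[r_0,\infty)$.

**Definition 4. (Wave Packet)** The packet of width $s$ and profile $g:\mathbb R^d\to\mathbb R^d$ is the field
$$(\mathcal T_sg)(x)=\chi(s|y|)\,\Pi_{o\to x}\,g(y),\qquad x=\exp_o(sy),\quad s|y|<r_0,$$
extended by zero. We use the rescaled norm $\|F\|_s^2=s^{-d}\int|F|^2\,d\mathrm{vol}$.

We take a random profile $f$, subject to some of the following assumptions.

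- **(A1) Smoothness.** The profile is smooth and supported in the closed unit ball $\mathbb B$. Each of its $C^k$ norms has a deterministic bound, and $\mathbb E\|f\|^2>0$.
- **(A2) Isotropy.** For every $Q\in O(d)$, the profile $f\circ Q$ has the same law as $f$. Here $Q$ rotates the argument and leaves the values alone.
- **(A3) Non-degeneracy.** For linearly independent $\psi_1,\dots,\psi_n\in L^2(\mathbb B;\mathbb R^d)$, the vector $(\langle f,\psi_i\rangle)_i$ has a density.

For an example, take smooth fields $g_j$ supported in $\mathbb B$, with dense span and $\|g_j\|_{C^j}\le2^{-j}$. Let $\xi_j$ be independent and uniform on $[-1,1]$, and let $Q$ be an independent Haar element of $O(d)$. Then $f=(\sum_j\xi_jg_j)\circ Q$ satisfies all three assumptions.

**Definition 5. (Relative Error)** At a given site, the error of $\Psi$ is
$$\operatorname{err}_s(\Psi)=\frac{\mathbb E\|\Psi(F)-PF\|_s^2}{\mathbb E\|PF\|_s^2},\qquad F=\mathcal T_sf.$$

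**Proposition 1.** For every $g\in L^2(\mathbb R^d;\mathbb R^d)$, uniformly over sites as $s\to0$,
$$\|\mathcal T_sg\|_s\to\|g\|,\qquad\|P\mathcal T_sg-\mathcal T_sP_Eg\|_s\to0.$$
Under (A1) and (A2), the error of the map $F\mapsto F/d$ tends to $1-1/d$.

**Proof.** See Appendix A.1.

## 5. Lower and Upper Bounds on the Cost

**Lower Bounds.** Any fixed improvement on the baseline of Proposition 1 is expensive, even for a network designed for one known site.

**Theorem 1.** Assume (A1) and (A2), and let $\eta<1-1/d$. There are $c,s_0>0$, depending only on $\mathcal M$, $\eta$ and the law of $f$, with the following property. If $s<s_0$ and $\operatorname{err}_s(\Psi)\le\eta$ at some site, then:

- $\operatorname{cost}(\Psi)\ge cs^{-2}$ if $\Psi$ is a TNN;
- $\operatorname{cost}(\Psi)\ge cs^{-1}$ if $\Psi$ is an MNN.

If $\mathcal M$ is flat near the site, the TNN bound becomes $cs^{-d}$, with constants that also depend on the site.

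**Proof.** See Appendix A.2.

The same argument applies to $\lambda_M$-bandlimited signals, that is, combinations of eigenfields of $-\Delta$ with eigenvalues at most $\lambda_M$. The map $F\mapsto F/2$ always has error $\|F\|/2$, so the range of $\theta$ below cannot be enlarged.

**Corollary 1.** Fix $\theta<1/2$ and $0<\varepsilon<1$. There is $c>0$ such that, for all large $\lambda_M$, a TNN satisfying $\|\Psi(F)-PF\|\le\theta\|F\|$ for all $\lambda_M$-bandlimited $F$ has cost at least $c\lambda_M^{1-\varepsilon}$.

**Proof.** See Appendix A.3.

**Upper Bounds.** Fix a smooth, odd, 1-Lipschitz function $\rho$ with $\rho'(0)\rho'''(0)\ne0$, such as $\tanh$. The networks below use $\rho$ in every hidden neuron, radially in a TNN and entrywise in an MNN. Their last layer is linear.

**Theorem 2.** Assume (A1)–(A3), and fix $\eta,\varepsilon>0$. For all small $s$:

- if $d\ge3$ and $\widehat R$ is definite everywhere, one TNN of cost $O(s^{-2-\varepsilon})$ has error at most $\eta$ at every site;
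- if $\mathcal M$ is a strictly convex hypersurface, one MNN of cost $O(s^{-1-\varepsilon})$ has error at most $\eta$ at every site.

The filters are finite sums $\sum_kh_ke^{t_k\Delta}$, with $\Delta_0$ for the MNN. The weights and times depend on $s$, but the depth, width and number of taps do not.

**Proof.** See Appendix A.4.

The flat case of Theorem 1 shows that the first statement needs some hypothesis on curvature. Combining the two theorems gives the exact exponents.

**Corollary 2.** Let $\mathcal M$ be a strictly convex hypersurface with $d\ge3$. Assume (A1)–(A3), and let $0<\eta<1-1/d$. The infimal cost of achieving error at most $\eta$ at every site is
$$s^{-2+o(1)}\ \text{ for TNNs},\qquad s^{-1+o(1)}\ \text{ for MNNs}.$$

## 6. The Unit Sphere

**Dimension at Least Three.** Corollary 2 applies to $S^d$ for $d\ge3$. This example also shows why cost is measured on impulse responses. The eigenvalues of $-\Delta$ are $k(k+d-1)-(d-1)$ on gradients and $k(k+d-1)-1$ on divergence-free fields, for $k\ge1$. These are disjoint sets of integers. Hence $P=\hat h(-\Delta)$ for some 1-Lipschitz function with $|\hat h|\le1$. The non-amplifying and Lipschitz bounds placed on frequency responses in [1] therefore do not detect the obstruction.

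**Dimension Two.** On $S^2$, the manifold used in the experiment of [1], the optimal MNN cost is still $s^{-1+o(1)}$ under (A1)–(A3), for $0<\eta<1/2$. TNNs fail at every cost, for an elementary reason. They commute with the quarter turn $J$ of the tangent planes. By (A2), $JF$ has the law of a packet at the site with the turned frame. A TNN that is accurate at both sites is thus close to both $PF$ and $J^{-1}PJF$. In the plane, $P_E-J^{-1}P_EJ=2P_E-I$ is an isometry, and $\mathbb E\|P_Ef\|^2=\mathbb E\|f\|^2/2$. By Proposition 1 and the triangle inequality, the error at one of the two sites is at least $1/2-o(1)$.

## 7. Conclusions

For the Helmholtz projection of non-degenerate isotropic packets, we determined the optimal cost exponents of radial TNNs and of MNNs on strictly convex hypersurfaces of dimension at least three. The ranking of the two architectures is the reverse of the one observed for denoising in [1].

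Our results concern networks that are continuous in space, and we do not estimate the number of samples needed to discretize them. The TNN lower bound does not cover non-linearities that depend on ambient directions. The upper bounds hold in mean square for packets, and a factor $s^{-\varepsilon}$ separates them from the lower bounds.

## A. Appendix

We write $|x|=\operatorname{dist}(o,x)$. On the ball $|x|<r_0$ we use normal coordinates and the radially parallel frame. There the metric is $I+O(|x|^2)$, the connection matrices are $O(|x|)$, and the parallel frame differs from the coordinate frame by $O(|x|^2)$. Constants are uniform over sites.

### A.1. Proof of Proposition 1

The maps $\mathcal T_s$ are uniformly bounded, and the first limit follows by dominated convergence.

It suffices to prove the second limit on a set with dense span. We use gradients of $C_c^\infty$ functions and divergence-free $C_c^\infty$ fields. If $g=\nabla\phi$, then $\mathcal T_sg$ is within $O(s^2)$ of the gradient of $s\phi(x/s)$. If $\operatorname{div}g=0$, it is within $O(s^2)$ of the divergence-free field with coordinates $g(x/s)/j(x)$, where $j$ is the volume density. The second limit follows.

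For $Q\in O(d)$, put $P_Qg=(P_E(g\circ Q))\circ Q^{-1}$. This is the multiplier $\pi(Q^{-1}\xi)$, a projection whose Haar average is $I/d$. By Plancherel,
$$\int P_Qg\,dQ=\frac gd,\qquad\int\|P_Qg\|^2dQ=\frac{\|g\|^2}d,\qquad\int\Big\|P_Qg-\frac gd\Big\|^2dQ=\Big(1-\frac1d\Big)\frac{\|g\|^2}d.\tag{4}$$
Set $N^2=\mathbb E\|f\|^2/d$. By (A2) and (4), we have $\mathbb E\|P_Ef\|^2=N^2$ and $\mathbb E\|P_Ef-f/d\|^2=(1-1/d)N^2$. Dominated convergence gives the last claim. ∎

### A.2. Proof of Theorem 1

Fix $Q\in O(d)$. For a vector field or a function $a$, define $(\mathcal Ra)(x)=a(Qx)$ on $|x|<r_0$, using the coordinates and frame above. Set $\mathcal Ra=a$ elsewhere. The operator $\mathcal R$ preserves supremum norms and commutes with the non-linearities. It almost commutes with diffusion on signals concentrated near $o$.

**Lemma 1.** Suppose that
$$|a(x)|\le\min\{1,(s/|x|)^d\},\qquad\int|a|\,d\mathrm{vol}\le s^d.\tag{5}$$
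Then $\|e^{t\Delta}\mathcal Ra-\mathcal Re^{t\Delta}a\|_\infty\le Cs^2$ for all $t\ge0$ and all $Q$. The same holds for $\Delta_0$. If the ball $|x|<r_0$ is flat, the bound is $Cs^d$.

**Proof.** The part of $a$ outside $|x|<r_0/2$ is uniformly $O(s^d)$. By (1), we may discard it. If $t\ge1$ or $|x|\ge r_0$, the relevant kernels are then bounded, and both terms are $O(s^d)$.

Let $0<t\le1$ and $|x|,|z|<r_0$, and put $r=\max\{|x|,|z|\}$. The geodesic from $z$ to $x$ stays in the ball of radius $r$. Hence
$$\operatorname{dist}(x,z)^2=|x-z|^2(1+O(r^2)),\qquad\Pi_{z\to x}=I+O(r^2).$$
The volume density is also $1+O(r^2)$. Let $k_t$ be the kernel of $e^{t\Delta}$ with respect to $dz$, and let $\gamma_t$ be the Euclidean heat kernel. For $r_0$ small, (2) gives
$$|k_t(x,z)-\gamma_t(x-z)I|\le C(r^2+t)\gamma_{2t}(x-z)+C\le C'(|z|^2+t)\gamma_{3t}(x-z)+C.\tag{6}$$
The second inequality uses $r^2\le2|z|^2+2|x-z|^2$.

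Since $d\ge2$, condition (5) implies
$$|z|^2|a(z)|\le s^2,\qquad t\,(\gamma_{3t}*|a|)\le Ct\min\{1,s^dt^{-d/2}\}\le Cs^2.$$
Integrating (6) against $|a|$ therefore gives $e^{t\Delta}a=\gamma_t*a+O(s^2)$ on the ball. The same holds for $\mathcal Ra$, which satisfies (5) up to a constant. Convolution with $\gamma_t$ commutes with $\mathcal R$, which proves the bound. In a flat ball, only the constant term of (6) is present, and it contributes $O(s^d)$. ∎

**Concentration of the Hidden Signals.** Let $F=\mathcal T_sg$, where $g$ is bounded and supported in $\mathbb B$. The constants below depend on $g$ only through its bound. Put $b_l=B_1\cdots B_l$. By (1), the inequality $|\sigma(v)|\le|v|$ and induction on $l$,
$$|F_l^u|\le\int e^{t\Delta_0}|F|\,d\nu_l^u(t)$$
for a positive measure $\nu_l^u$ of mass at most $b_l$.

Scalar diffusion does not increase the $L^1$ or $L^\infty$ norm. By (2), its kernel is at most $C\operatorname{dist}(x,z)^{-d}$, uniformly in $t$. Since $F$ is bounded and supported in $|x|\le s$, each $F_l^u$ satisfies (5) up to a factor $Cb_l$. The constant $C$ does not depend on the network.

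**Approximate Symmetry.** Let $e_l=\max_u\|F_l^u(\mathcal RF)-\mathcal RF_l^u(F)\|_\infty$. Then $e_0=0$, and Lemma 1 gives
$$e_l\le B_l\,(e_{l-1}+Cb_{l-1}s^2).$$
Hence $e_L\le C\operatorname{cost}(\Psi)s^2$.

For a TNN, $\mathcal RF=\mathcal T_s(g\circ Q)$ exactly. For an MNN, $\mathcal R$ acts on each ambient coordinate. The parallel frame varies by $O(s)$ in $\mathbb R^p$ over the support of $F$, so the same identity holds up to $O(s)$. This changes the output by $O(b_Ls)$.

Let $\psi(g)(y)$ be the output on $\mathcal T_sg$ at the point $\exp_o(sy)$. We read it in the parallel frame for a TNN and in $\mathbb R^p$ for an MNN. Let $\|\cdot\|_{[A]}$ be the $L^2$ norm on $|y|\le A$. For fixed $A$ and small $s$, we have shown that
$$\|\psi(g\circ Q)\circ Q^{-1}-\psi(g)\|_{[A]}\le C_A\operatorname{cost}(\Psi)\,s^\kappa.\tag{7}$$
Here $\kappa=2$ for a TNN and $\kappa=1$ for an MNN. For a TNN at a flat site, we shrink the ball used to define $\mathcal R$ and obtain $\kappa=d$.

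**Averaging.** Suppose $\operatorname{err}_s(\Psi)\le\eta$. By Proposition 1,
$$\big(\mathbb E\|\psi(f)-P_Ef\|_{[A]}^2\big)^{1/2}\le\sqrt\eta\,N+o(1),$$
where $o(1)$ does not depend on $\Psi$. By (A2), we may replace $f$ with $f\circ Q$. Then (7) gives, for every $Q$,
$$\big(\mathbb E\|\psi(f)-P_Qf\|_{[A]}^2\big)^{1/2}\le\sqrt\eta\,N+o(1)+C_A\operatorname{cost}(\Psi)s^\kappa.$$
We square and average over $Q$. The mean $f/d$ minimizes the average squared distance to the fields $P_Qf$, so
$$\Big(\mathbb E\int\|P_Qf-f/d\|_{[A]}^2\,dQ\Big)^{1/2}\le\sqrt\eta\,N+o(1)+C_A\operatorname{cost}(\Psi)s^\kappa.$$
By (4), the left side increases to $\sqrt{1-1/d}\,N$ as $A\to\infty$. Fix $A$ for which it exceeds $\sqrt\eta\,N$. For small $s$, we obtain $\operatorname{cost}(\Psi)\ge cs^{-\kappa}$. ∎

### A.3. Proof of Corollary 1

Let $Q$ be a quarter turn in a coordinate plane. The multiplier $P_E-P_Q$ has norm one and commutes with dilations. We can therefore choose a smooth $g$ supported in $\mathbb B$, and a radius $A$, such that $\|P_Eg-P_Qg\|_{[A]}>2\theta\|g\|$.

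Set $s^{-2}=\lambda_M^{1-\varepsilon}$. We may assume $\operatorname{cost}(\Psi)\le\lambda_M$, so that $\Psi$ is $\lambda_M$-Lipschitz on $L^2$. The packets with profiles $g$ and $g\circ Q$ satisfy $\|(s^2\Delta)^kF\|_s\le C_k$. Their components above the band thus have norm $O(\lambda_M^{-k\varepsilon})$ for every $k$. Hence both packets satisfy $\|\Psi(F)-PF\|_s\le\theta\|g\|+o(1)$. Proposition 1 and (7) now give
$$\|P_Eg-P_Qg\|_{[A]}\le2\theta\|g\|+o(1)+C_A\operatorname{cost}(\Psi)s^2,$$
and the claim follows. ∎

### A.4. Proof of Theorem 2

We build an exact algebraic circuit in which a single step has large coefficients, and we emulate it by a network.

We work on the dilated manifold $\mathcal M/s$, whose $L^2$ norm is $\|\cdot\|_s$. All derivatives refer to its metric. For a TNN, signals are tangent fields and $D=s^2\Delta$. For an MNN, they are sections of the trivial bundle with fiber $\mathbb R^p$, and $D=s^2\Delta_0$.

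Call a family of signals *regular* if every norm $\|(I-D)^ka\|_s$ is bounded uniformly in $s$. The manifolds $\mathcal M/s$ have uniformly bounded geometry. By elliptic regularity and Sobolev embedding, regularity is thus equivalent to uniform $L^2$ and $L^\infty$ bounds on all covariant derivatives. Packets satisfying (A1) are regular.

**Circuits.** A *circuit* is a fixed finite expression in the input. It is built from linear combinations, the operator $D$, the operators $e^{tD}$ with $t\ge0$ fixed, and the cube $a\mapsto|a|^2a$. For an MNN these gates act on scalar channels. Circuits preserve regularity.

**Lemma 2.** Fix a circuit and $\varepsilon,K>0$. On any regular family of inputs, the circuit is computed up to $O(s^K)$ in supremum norm by networks of cost $O(s^{-\varepsilon})$ whose size does not depend on $s$. If the circuit has only pointwise gates, bounded inputs suffice.

**Proof.** Fix an integer $k\ge3$. For $n\in\{1,3\}$, choose $c^n_0,\dots,c^n_k$ such that $\sum_jc_j^nj^i$ equals one for $i=n$ and zero for all other $0\le i\le k$. For regular $a$ and bounded $v$, Taylor's formula gives
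$$\tau^{-1}\sum_jc_j^1e^{j\tau D}a=Da+O(\tau^k),$$
$$\frac{n!}{\rho^{(n)}(0)\,\tau^n}\sum_jc_j^n\,\sigma(j\tau v)=|v|^{n-1}v+O(\tau^{k-2}).$$
These formulas emulate $D$, the identity and the cube. The identity lets us carry values through a layer, and the outer linear combinations are absorbed into the next filter bank.

We obtain a network whose depth $L$ depends only on the circuit and whose layers have $B_l=O(\tau^{-4})$. Each emulated gate has error $O(\tau^{k-2})$ on its exact input and Lipschitz constant $O(\tau^{-4})$ in supremum norm. The total error is therefore $O(\tau^{k-2-4L})$. Take $\tau=s^{\varepsilon/4L}$ and then $k$ large. ∎

**Derivatives as Circuits.** Call a scalar expression $\phi$ a *multiplier* if $\phi c$ is a circuit whenever $c$ is. Multipliers form an algebra containing the constants.

Polarizing the cube gives the circuit
$$T(a,b,c)=\langle a,b\rangle c+\langle b,c\rangle a+\langle c,a\rangle b.$$
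A direct expansion shows that
$$3|a|^4c=4\,T(a,|a|^2a,c)-T\big(a,a,T(a,a,c)\big).$$
So $|a|^4$ is a multiplier for every circuit $a$. For an MNN, polarization gives the product of any three scalar channels, so every inner product $\langle a,b\rangle$ is a multiplier.

**Lemma 3.** Let $\phi_1,\dots,\phi_d$ be multipliers. Put
$$X_i=\operatorname{grad}\phi_i,\qquad\delta=\det(\langle X_i,X_j\rangle),\qquad Y_i=\delta X_i.$$
Then each $\langle Y_i,Y_j\rangle$ is a multiplier. For every circuit $c$, the fields $\nabla_{Y_i}c$ and $\nabla^2_{Y_i,Y_j}c$ are circuits.

**Proof.** Write $\Gamma(\phi,\psi)=\langle\operatorname{grad}\phi,\operatorname{grad}\psi\rangle$. The Leibniz rule gives
$$[D,\phi]=2\nabla_{\operatorname{grad}\phi}+\operatorname{tr}\operatorname{Hess}\phi,\qquad[[D,\phi],\psi]=2\Gamma(\phi,\psi).\tag{8}$$
Thus multipliers are closed under $\Gamma$. In particular, $\delta$, $\langle Y_i,Y_j\rangle$ and the entries $A_{kl}$ of the adjugate of $(\langle X_k,X_l\rangle)$ are multipliers. For any multiplier $\phi$, so is
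$$2\operatorname{Hess}\phi(X_i,X_j)=\Gamma(\phi_i,\Gamma(\phi,\phi_j))+\Gamma(\phi_j,\Gamma(\phi,\phi_i))-\Gamma(\phi,\Gamma(\phi_i,\phi_j)).$$

Cramer's identity $\delta Z=\sum_{k,l}A_{kl}\langle Z,X_l\rangle X_k$ holds for every tangent vector $Z$, including where $\delta=0$. It shows that
$$\delta\operatorname{tr}\operatorname{Hess}\phi_i=\sum_{k,l}A_{kl}\operatorname{Hess}\phi_i(X_k,X_l)$$
is a multiplier. By (8), $\nabla_{Y_i}c$ is a circuit. Cramer's identity also gives
$$\nabla_{Y_i}Y_j=\Gamma(\phi_i,\delta)Y_j+\sum_{k,l}A_{kl}\operatorname{Hess}\phi_j(X_i,X_l)Y_k.$$
All coefficients here are multipliers. Hence $\nabla^2_{Y_i,Y_j}c=\nabla_{Y_i}\nabla_{Y_j}c-\nabla_{\nabla_{Y_i}Y_j}c$ is a circuit. ∎

**The Features.** Let $m=d+d^2$, and let $n$ be a large integer. Define the following circuits and their Euclidean counterparts:
$$a_t=e^{tD}F,\qquad\alpha_t=e^{t\Delta_E}f\qquad(t=1,\dots,m),$$
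$$b=-\frac1n\sum_{j=0}^{n^2-1}e^{jD/n}F,\qquad\beta=-\frac1n\sum_{j=0}^{n^2-1}e^{j\Delta_E/n}f.$$
The field $w=\operatorname{grad}\operatorname{div}\beta$ has Fourier transform
$$\frac{\lambda/n}{1-e^{-\lambda/n}}\,(1-e^{-n\lambda})\,\pi(\xi)\hat f(\xi),\qquad\lambda=|\xi|^2.$$
The scalar factor is at most $1+\lambda$, and it tends to one for $\lambda>0$. We fix $n$ so that $\mathbb E\|w-P_Ef\|^2$ is as small as required. It remains to approximate $w$.

Apply Lemma 3 with $\phi_i=|a_i|^4$ for $i\le d$. Both architectures compute the *basic features*
$$a_t,\qquad\langle Y_i,Y_j\rangle a_1,\qquad\nabla_{Y_i}a_t,\qquad\nabla^2_{Y_i,Y_j}b.\tag{9}$$
The TNN also computes the *amplified features*
$$s^{-2}\big(\nabla^2_{Y_i,Y_j}-\nabla^2_{Y_j,Y_i}\big)a_k,\qquad i,j,k\le d.\tag{10}$$
For the MNN, let $G$ be the Gram matrix of $a_1,\dots,a_d$, and put $C_{tk}=\sum_{l\le d}\operatorname{adj}(G)_{kl}\langle a_l,a_t\rangle$. Its amplified features are
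$$s^{-1}\Big(\det G\;a_t-\sum_{k\le d}C_{tk}a_k\Big),\qquad d<t\le m.\tag{11}$$

**Limits of the Features.** Let $g$ range over a bounded set of Schwartz functions. The coordinate estimates at the start of the Appendix, together with their differentiated forms, give $D\mathcal T_sg=\mathcal T_s\Delta_Eg+O(s^2)$ in every Sobolev norm. By Duhamel's formula, for fixed $t$,
$$e^{tD}\mathcal T_sg=\mathcal T_se^{t\Delta_E}g+O(s^2)\tag{12}$$
in the same norms. The scalar version holds with $\Pi=1$.

The curvature of $\mathcal M/s$ in orthonormal frames is $s^2R$. So (10) converges to
$$R_o(Y_i,Y_j)\alpha_k.\tag{13}$$
From here on, $Y_i$, $G$ and $C_{tk}$ are formed from the Euclidean fields $\alpha_t$.

For the MNN, the packet has ambient coordinates $f(y)+s\,\mathrm{II}_o(y,f(y))+O(s^2)$. We apply the scalar version of (12) and the identity $e^{t\Delta_E}(y_ig)=(y_i+2t\partial_i)e^{t\Delta_E}g$. With $e_i$ the frame at $o$, this gives
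$$a_t=\alpha_t+s\,\mathrm{II}_o(y,\alpha_t)+2ts\sum_i\mathrm{II}_o(e_i,\partial_i\alpha_t)+O(s^2).$$
The terms of order $s$ are normal to $T_o\mathcal M$, so they change inner products only by $O(s^2)$. Cramer's identity gives $\det G\,\alpha_t=\sum_kC_{tk}\alpha_k$. This cancels the contributions of both $\alpha_t$ and $\mathrm{II}_o(y,\alpha_t)$ to (11). Therefore (11) converges to
$$2\sum_i\mathrm{II}_o(e_i,M_te_i),\qquad M_t=t\det G\,\nabla\alpha_t-\sum_{k\le d}k\,C_{tk}\nabla\alpha_k.\tag{14}$$

The basic features converge to their Euclidean versions. Let $z_s$ be the list of all features and $z(y)$ the list of their limits. Each limit is a polynomial without constant term in derivatives of uniformly Schwartz fields. The expansions above thus show that $z_s$ is uniformly bounded and that
$$\|z_s-\mathcal T_sz\|_s=O(s),\tag{15}$$
uniformly in the profile and the site. For the MNN, $\mathcal T_s$ in (15) is the scalar version, applied to each coordinate.

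**The Features Determine the Target.** A *configuration* consists of a site and the 2-jets of $\alpha_1,\dots,\alpha_m,\beta$ at some $y$. Let $\mathcal C$ be the closure of the set of configurations allowed by the bounds in (A1). It is compact, and $z$ and $w$ are continuous on it. We regard their values as vectors in $\mathbb R^p$.

Let $\omega\ge0$ be the product of three determinants:

- $\det G$;
- $\det\big(\langle Y_i,Y_j\rangle|\alpha_1|^2\big)$;
- the Gram determinant of the $m$ tuples $(\alpha_t,t\nabla_{Y_1}\alpha_t,\dots,t\nabla_{Y_d}\alpha_t)$.

The function $\omega$ is a polynomial in inner products of the basic features. Where $\omega>0$, both $(\alpha_k)_{k\le d}$ and $(Y_i)$ are bases of $T_o\mathcal M$. The pairs $(\alpha_t,t\nabla\alpha_t)$ then form a basis of $\mathbb R^{d+d^2}$. Consequently the $d^2$ matrices $M_t$ in (14) form a basis of the endomorphisms of $T_o\mathcal M$.

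For each $y$, we have $\omega>0$ almost surely. To see this, consider the functions $\gamma_t(y-\cdot)$ and $\partial_i\gamma_t(y-\cdot)$ for $1\le t\le m$. They are linearly independent on $\mathbb R^d$, because different times give different Gaussian decay rates. By analyticity they are independent on $\mathbb B$. By (A3), the 1-jets of the $\alpha_t$ at $y$ have a joint density. Each factor of $\omega$ is a nonzero polynomial in these jets, which proves the claim.

**Lemma 4.** Suppose that two configurations with $\omega>0$ have features related by $z'=Uz$, where $U\in O(p)$. Under the hypotheses of Theorem 2, $w'=Uw$.

**Proof.** Since $\alpha'_k=U\alpha_k$, the map $U$ sends $T_o\mathcal M$ onto $T_{o'}\mathcal M$. The second feature in (9) shows that $(Y_i)$ and $(Y'_i)$ have the same Gram matrix. So $VY_i=Y'_i$ defines an isometry $V$ between these tangent spaces. We claim that $V=\pm U$ on $T_o\mathcal M$.

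For the TNN, (13) gives $UR_o(X,Y)U^{-1}=R_{o'}(VX,VY)$ for all $X,Y$. On bivectors this reads
$$(\Lambda^2U)\,\widehat R_o=\widehat R_{o'}\,(\Lambda^2V).$$
The two curvature operators are definite, and they have the same sign because $\mathcal M$ is connected. Uniqueness of the polar decomposition gives $\Lambda^2U=\Lambda^2V$. Thus $V^{-1}U$ preserves every plane. Since $d\ge3$, it preserves every line, and so it equals $\pm I$.

For the MNN, the third feature in (9) gives $(\nabla\alpha'_t)V=U\nabla\alpha_t$. Hence $M'_tV=UM_t$. The $M_t$ span all endomorphisms, so (14) yields
$$U\,\mathrm{II}_o(X,v)=\mathrm{II}_{o'}(VX,Uv)\qquad\text{for all }X,v.$$
Let $S$ and $S'$ be the positive definite shape operators. The last identity says that $\pm VS=S'U$. Polar decomposition again gives $V=\pm U$.

Finally, let $(Y^i)$ be the basis dual to $(Y_i)$. Then
$$w=\sum_{i,j}\big\langle\nabla^2_{Y_i,Y_j}\beta,\,Y^j\big\rangle\,Y^i.$$
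The second derivatives are features, so they transform by $U$. The dual basis transforms by $\pm U$ and appears twice. Therefore $w'=Uw$. ∎

**The Readout.** Where $\omega>0$, write $w=\sum_{k\le d}c_k\alpha_k$. For $\mu>0$, let $\zeta:[0,\infty)\to[0,1]$ be continuous, equal to zero on $[0,\mu]$ and to one on $[2\mu,\infty)$. The functions $\zeta(\omega)c_k$, extended by zero, are continuous on $\mathcal C$.

Let $\mathcal A$ be the algebra generated by the constants and the functions $|z_i|^4$ and $|z_i+z_j|^4$. If $\mathcal A$ does not separate two configurations, their features have the same Gram matrix and are related by some $U\in O(p)$. By Lemma 4, each $\zeta(\omega)c_k$ takes the same value at both. The Stone–Weierstrass theorem therefore gives $q_k\in\mathcal A$ within $\mu$ of $\zeta(\omega)c_k$ on $\mathcal C$.

The map $\Theta(z)=\sum_{k\le d}q_k(z)\alpha_k$ is a pointwise circuit in the features, and
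$$|\Theta(z)-w|\le\mathbf 1_{\{\omega<2\mu\}}\,|w|+\mu\sum_{k\le d}|\alpha_k|.$$
The right side does not depend on the site. Since $\omega>0$ almost everywhere in $(f,y)$, dominated convergence shows that its expected squared $L^2$ norm tends to zero with $\mu$. With $n$ and $\mu$ fixed suitably, $\mathbb E\|\Theta(z)-P_Ef\|^2$ is thus as small as we wish at all sites.

The map $\Theta$ commutes with orthogonal transformations, vanishes at zero and is Lipschitz on bounded sets. Its values $\Theta(z)$ lie in $T_o\mathcal M$. So (15) gives $\|\Theta(z_s)-\mathcal T_s\Theta(z)\|_s\to0$ uniformly, for both architectures. By Proposition 1, we can therefore arrange that the exact map $F\mapsto\Theta(z_s)$ has error at most $\eta/2$ at every site, for all small $s$.

**The Network.** We concatenate three stages.

1. By Lemma 2, emulate (9), together with (10) or (11) without its prefactor. Use accuracy $O(s^K)$ and cost $O(s^{-\varepsilon/2})$.
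2. Multiply the appropriate channels by $s^{-2}$ for the TNN, or by $s^{-1}$ for the MNN.
3. By Lemma 2, emulate $\Theta$ with accuracy $O(s^K)$ and cost $O(s^{-\varepsilon/2})$.

Adjacent linear maps are merged into one filter bank. The size does not depend on $s$, and the cost is $O(s^{-2-\varepsilon})$ for the TNN and $O(s^{-1-\varepsilon})$ for the MNN.

The output differs from $\Theta(z_s)$ by $O(s^{K-2-\varepsilon})$ in supremum norm, and hence by $O(s^{K-2-\varepsilon-d/2})$ in the norm $\|\cdot\|_s$. For $K$ large this tends to zero. The error is then at most $\eta$ at every site, for all small $s$. ∎
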